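# Large-scale inference of heavy-tailed multivariate regression with many covariates and vanishing cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wald statistics from adaptive Huber regression protect simultaneous tests of $p$ general linear hypotheses against heavy-tailed errors. Suppose that the errors have $2+\delta$ moments, $0<\delta\le2$, and are independent of $d$ sub-Gaussian covariates. Song, Zhou and Zhou (2023) justified the chi-squared approximation of the false discovery proportion (FDP) at a fixed threshold when $d+\log p=o(n^{\delta/(2+2\delta)})$. We show that, with a larger robustification parameter, the same statistics allow $d$ to be a small constant multiple of $n$ and place no upper bound on $p$. For hypotheses of bounded rank and sufficiently weak correlations, the approximation holds in ratio at $p$-value cutoffs $t$ with $\log(1/t)=o(n^{\vartheta})$, where $\vartheta=\min\{\delta/(2+\delta),1/3\}$, provided that the expected number of false discoveries diverges. This exponent is sharp for these statistics. Uniformity over cutoffs costs a factor $\{\log\log(1/t)\}^4$. Growing ranks are covered under an explicit rate condition, and all ranks after sample splitting. The results rest on a Gaussian universality theorem that holds, under the same rate conditions, for every error correlation matrix.

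*Key words and phrases:* False discovery proportion; General linear hypotheses; Huber loss; Lindeberg method; Moderate deviations; Multivariate regression.

## 1. Introduction

Studies of gene expression or word usage often regress thousands of responses on one design and test a linear hypothesis for each. The errors in such data are frequently skewed and heavy-tailed. Song, Zhou and Zhou (2023) therefore combined adaptive Huber regression (Sun, Zhou and Fan, 2020) with a sandwich covariance estimator, and proved that the resulting Wald statistics give a consistent approximation of the FDP.

Their theorem leaves two gaps. First, it concerns a fixed threshold. When signals are sparse, the procedure of Benjamini and Hochberg (1995, BH) selects a random $p$-value cutoff that tends to zero, so a relative approximation is needed, uniformly over the far tail. Second, it requires $d+\log p=o(n^{\delta/(2+2\delta)})$, which allows fewer than $n^{1/3}$ covariates even with four moments.

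Our contributions are as follows. We prove a universality theorem: under an explicit rate condition that involves neither $d$ nor $p$, the extreme ratios of the FDP to its approximation behave as they do under Gaussian errors with the same correlations. From it we obtain uniform ratio consistency under weak correlation, and convergence of the FDP of the BH procedure when there are enough detectable signals. We also show that the exponent of the tail range is sharp, and that least squares does not enjoy the same guarantee.

The improvement is already visible at a fixed cutoff. Both columns below assume $2+\delta$ moments and an independent sub-Gaussian design.

| | Song, Zhou and Zhou (2023) | This paper |
|---|---|---|
| Covariates | $d=o(n^{\delta/(2+2\delta)})$ | $d\le cn$ for a small $c>0$; $\limsup d/n<1$ if Gaussian |
| Responses | $\log p=o(n^{\delta/(2+2\delta)})$ | no upper bound |
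| Rank of the hypotheses | $q=o(n^{\delta/(2+2\delta)})$ | $q=o(n^{2\delta/(2+\delta)})$; any $q$ after splitting, for $d\le cn$ |
| Correlations | bounded away from $\pm1$, with polynomially small average | mean square tends to zero |

Section 2 describes the statistics and reviews related work. Section 3 states the guarantees, and Section 4 lists open questions. All proofs are in the Supplementary Materials.

## 2. Model and Methodology

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $x^+=\max(x,0)$. Everything except $\delta$ and the stated constants may depend on $n$.

The model is
$$Y_{ij}=\mathbf Z_i^{\mathrm T}\boldsymbol\theta_j+\epsilon_{ij},\qquad i\le n,\ j\le p.$$
The rows $\mathbf Z_i=(1,\mathbf X_i^{\mathrm T})^{\mathrm T}\in\mathbb R^{d+1}$ of the design $\mathbf Z$ are i.i.d., and $\boldsymbol\Sigma_Z=\mathbb E\mathbf Z_i\mathbf Z_i^{\mathrm T}$ is positive definite. The error vectors are i.i.d., independent of $\mathbf Z$, and centered, with variances $\sigma_j^2>0$ and correlations $r_{jk}$. We test $H_{0j}:\mathbf C_j\boldsymbol\theta_j=\mathbf c_{0j}$, where $\mathbf C_j\in\mathbb R^{q\times(d+1)}$ has rank $q$. The set $\mathcal H_0$ of true nulls has size $p_0\ge1$.

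### 2.1 Test procedure for general linear hypotheses

The Huber loss $\ell_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Let $\widehat{\boldsymbol\theta}_j$ minimize $\sum_i\ell_{\tau_j}(Y_{ij}-\mathbf Z_i^{\mathrm T}\boldsymbol\theta)$, with residuals $e_{ij}$. Take any weights $\mathbb I^*_{ij}\in[0,1]$ that equal one when $|e_{ij}|\le\tau_j$. The tapered weights of Song, Zhou and Zhou (2023) qualify for every bandwidth. Put $\nu=n-d-1$ and
$$\mathbf W_j=\frac1n\sum_i\mathbb I^*_{ij}\mathbf Z_i\mathbf Z_i^{\mathrm T},\qquad m_j=\frac1n\sum_i\mathbb I^*_{ij},\qquad K_j=1+\frac{(d+1)(1-m_j)}{nm_j}.$$
Their statistic is
$$V_j=n(\mathbf C_j\widehat{\boldsymbol\theta}_j-\mathbf c_{0j})^{\mathrm T}(\mathbf C_j\widehat{\boldsymbol\Sigma}_j\mathbf C_j^{\mathrm T})^{-1}(\mathbf C_j\widehat{\boldsymbol\theta}_j-\mathbf c_{0j}),\qquad
\widehat{\boldsymbol\Sigma}_j=\frac{\sum_i\ell'_{\tau_j}(e_{ij})^2}{\nu K_j}\mathbf W_j^{-1}\frac{\mathbf Z^{\mathrm T}\mathbf Z}{n}\mathbf W_j^{-1}.\tag{2.1}$$
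We set $V_j=\infty$ if it is undefined. For a sequence $w\ge1$ and a constant $c_\tau\in(0,1]$, we allow any $\tau_j$, possibly data-dependent, with
$$c_\tau\tau\le\tau_j/\sigma_j\le\tau/c_\tau,\qquad \tau=(n/w)^{1/(2+\delta)}.\tag{2.2}$$
The original tuning corresponds to $w=\log(np)+d$. Our widest ranges come from $w=1$.

Let $G(z)=\mathbb P(\chi^2_q\ge z)$, $R(z)=\sum_j\mathbb I(V_j\ge z)$ and $V(z)=\sum_{j\in\mathcal H_0}\mathbb I(V_j\ge z)$. The FDP, its approximation and their ratio are
$$\mathrm{FDP}(z)=\frac{V(z)}{R(z)\vee1},\qquad \mathrm{AFDP}(z)=\frac{p_0G(z)}{R(z)\vee1},\qquad \varrho(z)=\frac{V(z)}{p_0G(z)}.$$
The BH procedure at a fixed level $\alpha\in(0,1)$ is applied to the $p$-values $G(V_j)$.

### 2.2 A split statistic for hypotheses of large rank

Divide the sample into halves. From the first half, with design $\mathbf Z_{(1)}$ and least squares estimate $\widetilde{\boldsymbol\theta}_j$, compute
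$$\widehat{\mathbf b}_j=\mathbf C_j\widetilde{\boldsymbol\theta}_j-\mathbf c_{0j},\qquad \boldsymbol\Omega_j=\{\mathbf C_j(\mathbf Z_{(1)}^{\mathrm T}\mathbf Z_{(1)})^{-1}\mathbf C_j^{\mathrm T}\}^{-1},\qquad \mathbf a_j=\boldsymbol\Omega_j\widehat{\mathbf b}_j.$$
If $\mathbf a_j$ is zero or undefined, replace it by a fixed unit vector. The *split statistic* is (2.1), computed on the second half for the rank-one hypothesis $\mathbf a_j^{\mathrm T}\mathbf C_j\boldsymbol\theta_j=\mathbf a_j^{\mathrm T}\mathbf c_{0j}$ and referred to $\chi_1^2$. This device goes back to Cox (1975); see also Kim and Ramdas (2024).

### 2.3 Related works

For means, Jing, Shao and Wang (2003) established the tail range $\log(1/t)=o(n^\vartheta)$ for one self-normalized sum. Liu and Shao (2014) proved uniform FDP approximations for $t$-tests with four moments. They allow $\log p=o(n^{1/3})$ when most pairs of responses are independent, but only $\log p=O(n^\zeta)$, $\zeta<3/23$, under conditions on correlations alone. Their regularized bootstrap reaches $o(n^{1/2})$ with six moments and the former kind of dependence. Liu et al. (2026) give moderate deviations for Hotelling's statistic with constants that depend on its dimension. Chernozhukov and Chetverikov (2026) give relative Gaussian approximations for the probability that self-normalized sums leave a rectangle. These works have no nuisance covariates.

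For Huber regression, Zhou et al. (2018) obtained moderate deviations and FDP control for intercepts; Fan et al. (2019) treat latent factors. The Bahadur remainder bound of Zhou et al. (2018) is negligible only for $d=o(n^{1/2})$. Many regressors are allowed in analyses of a single $F$-test (Steinberger, 2016; Anatolyev and Sølvsten, 2023; Xia et al., 2026), which bound absolute errors in size. To our knowledge, no relative FDP approximation has been available for (2.1) with $d$ proportional to $n$.

Several ingredients of our proofs are known. Lindeberg replacement with a smooth maximum appears in Chatterjee (2005), Chernozhukov, Chetverikov and Kato (2013) and Deng and Zhang (2020). Leave-one-out analysis of robust regression appears in El Karoui et al. (2013), pseudo-observations in Huber and Ronchetti (2009), and Hermite expansions of exceedance counts in Azriel and Schwartzman (2015). Our new steps are to apply the replacement to the logarithm of the normalized exceedance count, and to bound the effect of clipping relative to the tail probability. No Bahadur representation is used.

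## 3. Statistical Guarantees

### 3.1 Gaussian universality of the FDP

Let $0<t_0\le t_1\le1$, and consider the thresholds $\mathcal Z=\{z\ge0:t_0\le G(z)\le t_1\}$. Define
$$L=\log(e/t_0),\quad s=\sqrt{L(q+L)},\quad \gamma=\log\{e+\log(t_1/t_0)\},\quad \kappa=\tau\sqrt{L/n}+\tau^2s/n.$$

**Condition 1.** For some $\delta\in(0,2]$, $\max_j\mathbb E|\epsilon_{1j}/\sigma_j|^{2+\delta}\le C_\epsilon$.

**Condition 2.** Let $\widetilde{\mathbf Z}_i=\boldsymbol\Sigma_Z^{-1/2}\mathbf Z_i$. (i) $\|\mathbf u^{\mathrm T}\widetilde{\mathbf Z}_i\|_{\psi_2}\le A_0\|\mathbf u\|$ for all $\mathbf u$. (ii) For some $c_0\in(0,1)$ and all large $n$, the smallest eigenvalue of $\sum_{i\le(1-c_0)n}\widetilde{\mathbf Z}_i\widetilde{\mathbf Z}_i^{\mathrm T}$ is at least $c_0n$ with probability at least $1-e^{-c_0n}$.

**Condition 3.** The tuning satisfies (2.2), and $\gamma^2w\kappa+\gamma^5s\sqrt{L/n}\to0$.

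Condition 2(ii) follows from (i) when $d\le cn$ for a small $c=c(A_0)$. For Gaussian covariates it holds whenever $\limsup d/n<1$; see Section S1. With $w=1$ and $\vartheta=\min\{\delta/(2+\delta),1/3\}$, the rate in Condition 3 holds in each of these cases:

- $t_0$ is fixed and $q=o(n^{2\delta/(2+\delta)})$;
- $q$ and $t_1/t_0$ are bounded, and $L=o(n^\vartheta)$;
- $q$ is bounded, $t_1=1$, and $L\log^4(e+L)=o(n^\vartheta)$.

The last case covers all cutoffs above $1/p$ when $\log p\,(\log\log p)^4=o(n^\vartheta)$.

For the Gaussian benchmark, let $(\epsilon^\circ_{ij})$ have i.i.d. $N(0,(r_{jk}))$ rows, independent of $\mathbf Z$, and columns $\boldsymbol\epsilon^\circ_j$. Let $\mathbf P_j$ project onto the column space of $\mathbf Z(\mathbf Z^{\mathrm T}\mathbf Z)^{-1}\mathbf C_j^{\mathrm T}$, or onto a fixed $q$-dimensional space if $\mathbf Z$ is rank deficient. Then $V_j^\circ=\|\mathbf P_j\boldsymbol\epsilon_j^\circ\|^2$ is the least squares Wald statistic with known variance, and it is exactly $\chi_q^2$. Define $V^\circ(z)$ and $\varrho^\circ(z)$ from these statistics.

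**Theorem 1.** *Assume Conditions 1–3. For any $p$, any correlation matrix and every fixed Lipschitz function $\phi$,*
$$\mathbb E\,\phi\Big(\log\big\{1+\sup_{\mathcal Z}\varrho\big\}\Big)-\mathbb E\,\phi\Big(\log\big\{1+\sup_{\mathcal Z}\varrho^\circ\big\}\Big)\to0.$$
*The same holds with both suprema replaced by infima.*

Thus dependence that correlations do not detect, such as a shared volatility factor, has no first-order effect on these ratios.

### 3.2 Uniform approximation of the FDP

We measure correlation by
$$\mathcal D=\frac1{p_0^2}\sum_{j,k\in\mathcal H_0}\int_{\log(1/t_1)}^{L}\Big\{\exp\Big(\frac{y|r_{jk}|}{1+|r_{jk}|}\Big)-1\Big\}^2dy.$$

**Theorem 2.** *Assume Conditions 1–3.*

*(i) If $\mathcal D\to0$, then $\sup_{\mathcal Z}|\varrho-1|$ and $\sup_{\mathcal Z}|\mathrm{FDP}-\mathrm{AFDP}|$ tend to zero in probability.*

*(ii) Let the $\mathbf C_j$ be equal, and let $t_0=t_1=G(z)$ be a constant in $(0,1)$. Then $\varrho(z)\to1$ in probability if and only if $p_0^{-2}\sum_{j,k\in\mathcal H_0}r_{jk}^2\to0$.*

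The diagonal terms contribute at most $e/(p_0t_0)$ to $\mathcal D$. A pair with absolute correlation $r$ has integral at most $r^2L^3e^{2Lr/(1+r)}$. Suppose that $p_0\asymp p$, $pt_0\to\infty$ and $\max_{j\ne k}|r_{jk}|\le r_*<1$. Then $\mathcal D\to0$ if the correlations are uniformly $o\{(\log p)^{-3/2}\}$ outside $O(p^{1+\rho})$ pairs, where $\rho<(1-r_*)/(1+r_*)$. This includes the correlation condition of Liu and Shao (2014).

Theorem 2 contains the FDP conclusion of Song, Zhou and Zhou (2023) for (2.1), with their constants $\tau_{0j}$ bounded. Indeed, take $w=\log(np)+d$ and a fixed $z$, so that $L$ and $\gamma$ are bounded. Their growth condition is equivalent to $w\tau/\sqrt n\to0$. Since $\sqrt q\le w$, it implies Condition 3, and their correlation assumption gives $\mathcal D\to0$.

We next turn to the BH procedure. Let $\widehat R$ be its number of rejections and $\mathrm{FDP}_{\rm BH}$ its FDP. With $\mathbf b_j=\mathbf C_j\boldsymbol\theta_j-\mathbf c_{0j}$, define the noncentrality $\Lambda_j=n\mathbf b_j^{\mathrm T}(\mathbf C_j\boldsymbol\Sigma_Z^{-1}\mathbf C_j^{\mathrm T})^{-1}\mathbf b_j/\sigma_j^2$.

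**Theorem 3.** *Assume Conditions 1–3 with $t_1=1$, and $\mathcal D\to0$. Then*
$$|\mathrm{FDP}_{\rm BH}-\alpha p_0/p|\;\mathbb I(\widehat R\ge pt_0/\alpha)=o_{\mathbb P}(1).$$
*Suppose also that a set $\mathcal S$ of at least $2pt_0/\alpha$ hypotheses satisfies $\min_{\mathcal S}\Lambda_j/s\to\infty$. Then a fraction $1-o_{\mathbb P}(1)$ of $\mathcal S$ is rejected, $\mathrm{FDP}_{\rm BH}=\alpha p_0/p+o_{\mathbb P}(1)$, and the false discovery rate is $\alpha p_0/p+o(1)$.*

Splitting removes the restriction on $q$ without changing the order of the required signal.

**Corollary 1.** *Assume Condition 1, Condition 2 for both halves, Condition 3 with $q$ replaced by one and $t_1=1$, and $\mathcal D\to0$. For every $q\le d+1$, the conclusions of Theorems 2(i) and 3 hold for the split statistics, with $G$ the $\chi_1^2$ tail. In the signal condition, $\Lambda_j$ and $s$ refer to the original hypotheses of rank $q$.*

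### 3.3 Limits of the approximation

**Proposition 1.** *(i) Let $d=0$, $L/n^{\delta/(2+\delta)}\to\infty$ and $pt_0\to\infty$. Let $\mathcal A_n\subset\mathbb R^n$ be any rejection region for a zero mean such that, for a standard normal sample and a constant $c>0$,*
$$\mathbb P\big(\mathcal A_n\cap\{n\bar Y^2\ge cL\}\big)\ge ct_0.\tag{3.1}$$
*There are $p$ independent null responses, satisfying Condition 1 with an absolute constant, for which the number of rejections divided by $pt_0$ diverges in probability.*

*(ii) There is a model with $d=q=1$, $p=p_0=n^8$, independent responses and $z=12\log n$, to which Theorem 2(i) applies, but in which $\varrho(z)\to\infty$ in probability for the least squares Wald statistics.*

Requirement (3.1) excludes tests that attain their level by rejecting at random. The $t$-test with chi-squared calibration satisfies it, because the sample variance is independent of $\bar Y$ and is at most one with probability at least $1/2$. So does (2.1) when $\tau_j^2\ge4\log(n/t_0)$, since it then equals the squared $t$-statistic with probability $1-o(t_0)$.

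Part (i) shows that $\vartheta$ is sharp for $\delta\le1$. For $\delta>1$, take a fixed bounded error law with skewness $\mu_3\ne0$. For $d=0$ and large $n$, (2.1) is the squared $t$-statistic. Its tail is $G(z)\cosh\{\mu_3z^{3/2}/(3\sqrt n)\}\{1+o(1)\}$ for $z=o(\sqrt n)$ (Liu and Shao, 2014, equation (9) of the arXiv version). The approximation therefore fails at $L\asymp n^{1/3}$.

## 4. Discussions

Several questions remain open. We do not know whether the powers of $\gamma$ in Condition 3 can be removed, and we do not claim that its dependence on a growing $q$ is optimal. Proposition 1 concerns accurate approximation of the FDP, so it does not exclude conservative procedures deeper in the tail. Theorem 3 does not cover a bounded number of rejections. Finally, our proofs use both the sub-Gaussian tails of the design and its independence from the errors. Heteroscedastic models would call for a different covariance estimator.

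## Supplementary Materials

### S1. Preliminaries

By equivariance, take $\sigma_j=1$ and $\boldsymbol\Sigma_Z=\mathbf I$, and take $\boldsymbol\theta_j=0$, $\mathbf c_{0j}=0$ for null $j$. Constants $c,C$ depend only on those in the conditions and on $\phi$, and $n$ is large. We drop the index $j$ when it is fixed.

**Random matrices.** An $m\times k$ matrix with independent isotropic sub-Gaussian rows has all singular values within $C\sqrt k+y$ of $\sqrt m$, with probability at least $1-2e^{-cy^2}$. For standard Gaussian entries, $C=1$ and $c=1/2$ (Vershynin, 2012, Theorem 5.39 and Corollary 5.35). This gives Condition 2(ii) for $d\le cn$.

For $m$ standard Gaussian rows with $d\le(1-c)m$, write
$$\sum_{i\le m}(v_0+\mathbf X_i^{\mathrm T}\mathbf v)^2=m(v_0+\bar{\mathbf X}^{\mathrm T}\mathbf v)^2+\sum_{i\le m}\{(\mathbf X_i-\bar{\mathbf X})^{\mathrm T}\mathbf v\}^2.$$
Outside an exponentially small event, the last sum is at least $cm\|\mathbf v\|^2$ and $\|\bar{\mathbf X}\|\le2$. This gives Condition 2(ii) for Gaussian covariates. In all cases, Condition 2(ii) forces $\nu\ge c_0n$.

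**Rates.** Put $a=L/s\le1$, $L'=L+\log n$, $b=c_\tau\tau/4$, and $k_0=C_0(w+L')$ with $C_0$ large. Note that $\tau^{-2-\delta}=w/n$. Condition 3 gives $\sqrt n\,\tau^{-1-\delta}=w\tau/\sqrt n\to0$, whence $\tau^6/n\to\infty$. It also gives $L=o(n^{1/3})$ and $\tau^2L/n\to0$. Since $\tau\le n^{1/(2+\delta)}$, it follows that
$$L'=o\{\min(\tau^2,n/\tau^2)\},\qquad k_0=o(n^{1/3}),\qquad k_0\tau^2/n\le C\kappa.\tag{S.1}$$
Choose $\beta$ with $\beta/\gamma\to\infty$ so slowly that
$$\mathcal R:=\beta^2w\kappa+\beta^5s\sqrt{L/n}\to0.$$
Call an event *rare* if its probability is at most $Ce^{-5L'}\le C(t_0/n)^5$.

The inequality $G(q+2\sqrt{qy}+2y)\le e^{-y}$ (Laurent and Massart, 2000, Lemma 1) shows that $z\le q+4s$ and $az\le5s$ on $\mathcal Z$.

**Lemma 1.** *If $x\le x'\le q+5s$ and $y=a(x'-x)$, then $G(x)/G(x')\le\exp\{C_1(y+\sqrt y)\}$ for an absolute constant $C_1$.*

*Proof.* For $q\ge2$ the density is log-concave, so the hazard rate is nondecreasing. Its reciprocal at $x_*=q+5s$ is $\int_0^\infty(1+u/x_*)^{q/2-1}e^{-u/2}du$. By $\log(1+v)\ge v-v^2/2$, the logarithm of the integrand is at least
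$$-\frac{(5s+2)u}{2x_*}-\frac{qu^2}{4x_*^2}\ge-4\qquad\text{for }u\le1/a.$$
The hazard is thus at most $e^4a$. For $q=1$, we have $a\ge2^{-1/2}$, and the hazard at $x>0$ is at most $(1+x^{-1/2})/2$. Integrating proves the claim. ∎

Fix a smooth positive $f$ that equals one on $[0,\infty)$, with $0\le(\log f)'\le1$ everywhere and $(\log f)'=1$ on $(-\infty,-1]$. Then $1\wedge e^x\le f(x)\le1\wedge e^{x+1}$. Set $\beta_0=2C_1+1$.

**Least squares updates.** For a set $I$ of rows and a response $\mathbf y$, let $S_I$ be the residual sum of squares. Let $Q_I$ be its increase under the constraint $\mathbf C\boldsymbol\theta=0$. Define
$$T_I(\mathbf y,z)=a(Q_I-zS_I/\nu).$$
We omit $I$ when it contains all rows.

Suppose that $\mathbf M_I=\sum_{i\in I}\mathbf Z_i\mathbf Z_i^{\mathrm T}\succeq c_0n\mathbf I$. The unconstrained and constrained fits $\boldsymbol\theta_I,\boldsymbol\theta^0_I$ then satisfy
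$$c_0n\|\boldsymbol\theta_I\|^2\le\|\mathbf y_I\|^2,\qquad c_0n\|\boldsymbol\theta_I-\boldsymbol\theta_I^0\|^2\le Q_I\le\|\mathbf y_I\|^2.\tag{S.2}$$
The matrix $\boldsymbol\Gamma=\mathbf M_I^{-1}\mathbf C^{\mathrm T}(\mathbf C\mathbf M_I^{-1}\mathbf C^{\mathrm T})^{-1}\mathbf C\mathbf M_I^{-1}$ has rank $q$, and $0\preceq\boldsymbol\Gamma\preceq\mathbf M_I^{-1}$. For a set $O$ disjoint from $I$, put
$$\mathbf u=\mathbf Z_O\boldsymbol\theta_I,\qquad \mathbf v=\mathbf Z_O(\boldsymbol\theta_I-\boldsymbol\theta_I^0),\qquad \mathbf e=\mathbf y_O-\mathbf u,$$
$$\mathbf A=\mathbf I+\mathbf Z_O\mathbf M_I^{-1}\mathbf Z_O^{\mathrm T},\qquad \mathbf B=\mathbf Z_O\boldsymbol\Gamma\mathbf Z_O^{\mathrm T},\qquad \mathbf A_0=\mathbf A-\mathbf B\succeq\mathbf I.$$
By the Woodbury identity, the two fits on $I\cup O$ have residuals $\mathbf A^{-1}\mathbf e$ and $\mathbf A_0^{-1}(\mathbf e+\mathbf v)$ on $O$. Moreover,
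$$S_{I\cup O}-S_I=\mathbf e^{\mathrm T}\mathbf A^{-1}\mathbf e,\qquad Q_{I\cup O}-Q_I=\mathbf v^{\mathrm T}\mathbf A_0^{-1}(2\mathbf e+\mathbf v)+\mathbf e^{\mathrm T}(\mathbf A_0^{-1}-\mathbf A^{-1})\mathbf e,\tag{S.3}$$
and $\|\mathbf A_0^{-1}-\mathbf A^{-1}\|\le\|\mathbf B\|$.

If $\|\mathbf y_I\|^2\le3n$, then $aQ_I\le T_I^++Cs$. For a new row independent of those in $I$, (S.2) therefore gives the conditional bounds
$$\|u_i\|_{\psi_2}+\|v_i\|_{\psi_2}\le C,\qquad \|av_i\|_{\psi_2}^2\le\frac{CL(1+T_I^+)}n,\qquad \|a(B_{ii}+z/\nu)\|_{\psi_1}\le\frac{Cs}n.\tag{S.4}$$
The last follows by diagonalizing $\boldsymbol\Gamma$ and applying the triangle inequality.

**Truncation.** Let $\xi_{ij}=\epsilon_{ij}\mathbb I(|\epsilon_{ij}|\le b)$, and define $\xi^\circ_{ij}$ from $\epsilon^\circ_{ij}$ likewise. For a fixed $I$ with $|I|\ge n-k_0$, outside a rare event,
$$T_I(\boldsymbol\xi_j^\circ,z)=T^\circ+\Upsilon,\qquad T^\circ=a(Q^\circ-z),\qquad\Upsilon=az(1-S^\circ/\nu).\tag{S.5}$$
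Here $Q^\circ\sim\chi_q^2$ and $S^\circ\sim\chi^2_{|I|-d-1}$ are independent, and $Q^\circ=V_j^\circ$ for the full sample. Lemma 1 gives $\mathbb P(T^\circ\ge-y)\le G(z)e^{C_1(2y+1)}$ for $y\ge0$. Also $|\Upsilon|\le Cs|S^\circ-\nu|/n$, $k_0\le\sqrt n$ and $\beta s/\sqrt n\to0$. Hence, for $z\in\mathcal Z$,
$$\mathbb Ef(\beta_0T^\circ)\le CG(z),\qquad \mathbb Ee^{\beta|\Upsilon|}\le C.\tag{S.6}$$

### S2. Replacement of the errors

Take $z_1,\dots,z_N\in\mathcal Z$, and let $\phi$ have three bounded derivatives. For $\mathbf x=(x_\iota)$, indexed by $\iota=(j,m)\in\mathcal H_0\times\{1,\dots,N\}$, define
$$U_m=1+\frac{\sum_jf(\beta x_{jm})}{p_0G(z_m)},\qquad \Theta=\pm\frac1\beta\log\sum_mU_m^{\pm\beta},\qquad\Psi=\phi\circ\Theta.$$
Depending on the sign, $\Theta$ is within $(\log N)/\beta$ of the maximum or the minimum of $\log U_m$.

**Lemma 2.** *There are weights $\pi_\iota(\mathbf x)\ge0$, with sum at most one, such that*
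$$\sum_{\iota_2,\dots,\iota_l}|\partial_{\iota\iota_2\cdots\iota_l}\Psi|\le C\beta^{2l-1}\pi_\iota\,\mathbb I(x_\iota<0),\qquad l=1,2,3.\tag{S.7}$$
*The remainder of the second-order Taylor expansion of $\Psi(\mathbf x+\boldsymbol\Delta)$ at $\mathbf x$ is at most*
$$C\beta^5\sum_\iota\pi_\iota(\mathbf x)|\Delta_\iota|^3\exp(6\beta^2|\Delta_\iota|-x_\iota^+).\tag{S.8}$$
*Both bounds also hold for the univariate function $f(\beta_0x)$, with $\pi(x)=f(\beta_0x)$.*

*Proof.* Put
$$\rho_m=\frac{U_m^{\pm\beta}}{\sum_lU_l^{\pm\beta}},\qquad\omega_{jm}=\frac{f(\beta x_{jm})}{p_0G(z_m)U_m},\qquad\omega_{0m}=\frac1{U_m},\qquad\pi_{jm}=\rho_m\omega_{jm}.$$
Then $\partial_\iota\Theta=\beta(\log f)'(\beta x_\iota)\pi_\iota$, and for $\iota'=(j',m')$,
$$\partial_{\iota'}\log\pi_\iota=\beta(\log f)'(\beta x_{\iota'})\{\mathbb I(\iota=\iota')+(\pm\beta-1)\omega_{\iota'}\mathbb I(m=m')\mp\beta\pi_{\iota'}\}.$$
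So the gradient of $\log\pi_\iota$ has $\ell_1$-norm at most $4\beta^2$. That of $\log\omega_\iota$ has $\ell_1$-norm at most $2\beta$. The product rule gives (S.7).

Let $\mathbf x'$ lie between $\mathbf x$ and $\mathbf x+\boldsymbol\Delta$. Put $D_\iota=|\Delta_\iota|\mathbb I(|\Delta_\iota|>x_\iota)$ and $D_{0m}=0$. By (S.7), symmetry and the inequality of arithmetic and geometric means, the third directional derivative at $\mathbf x'$ is at most $C\beta^5\sum\pi_\iota(\mathbf x')D_\iota^3$.

Between $\mathbf x$ and $\mathbf x'$, $\log f(\beta x_\iota)$ changes by at most $\beta D_\iota$. Jensen's inequality gives, for $|k|\le2\beta$,
$$\{U_m(\mathbf x')/U_m(\mathbf x)\}^k\le E_m:=\sum_{j\in\mathcal H_0\cup\{0\}}\omega_{jm}e^{2\beta^2D_{jm}}.$$
Applying it also to the denominator of $\rho_m$ yields $\pi_\iota(\mathbf x')\le\pi_\iota(\mathbf x)e^{\beta D_\iota}E_m\sum_l\rho_lE_l$.

Increasing functions of $D$ are nonnegatively correlated. We use this first under each $\omega_{\cdot m}$ and then under the joint weights $\rho_m\omega_{jm}$, and obtain
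$$\sum\pi_\iota(\mathbf x')D_\iota^3\le\sum\pi_\iota(\mathbf x)D_\iota^3e^{5\beta^2D_\iota}.$$
Since $D_\iota>0$ implies $|\Delta_\iota|\ge x_\iota^+$, (S.8) follows. In the univariate case, use $f(\beta_0x')\le f(\beta_0x)e^{\beta_0D}$ directly. ∎

Call the law of a vector $(y_j)$ *admissible* if
$$|y_j|\le\tau,\qquad\mathbb E|y_j|^{2+\delta}\le C,\qquad|\mathbb Ey_j|\le C\tau^{-1-\delta},\qquad|\mathbb Ey_jy_k-r_{jk}|\le C\tau^{-\delta}.$$
By Condition 1, the rows of $(\xi_{ij})$ and $(\xi_{ij}^\circ)$ are admissible. For a single coordinate, so is the law of $\epsilon_{1j}$ given $|\epsilon_{1j}|\le b$. Mixed moments of order $l\le4$ under two admissible laws differ by at most
$$C\tau^lw/n+C\,\mathbb I(l=3).\tag{S.9}$$

**Lemma 3.** *Let $|I|\ge n-k_0$ and $|\varsigma|\le1$. Let $(y_{ij})$ have i.i.d. admissible rows, independent of the design.*

*(i) Evaluating $\Psi$ at $x_{jm}=T_I(\mathbf y_j,z_m)+\varsigma$ and at $x_{jm}=T_I(\boldsymbol\xi^\circ_j,z_m)+\varsigma$ gives expectations that differ by $o(1)$.*

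*(ii) For $z\in\mathcal Z$, $\mathbb Ef\{\beta_0T_I(\mathbf y_j,z)\}\le CG(z)$.*

*Proof.* Take the two arrays independent, and exchange the responses one row at a time. At row $i$, condition on the covariates and current responses in $J=I\setminus\{i\}$, and let $\mathbf x$ be computed from $J$. Adding row $i$ with response vector $(y_j)$ changes $x_{jm}$ by an amount $\Delta_{jm}(y_j)$.

Call $j$ *regular* if $\mathbf M_J\succeq c_0n\mathbf I$, its responses on $J$ have squared norm at most $3n$, and $|u_i|+|v_i|\le\tau$. These requirements fail with probabilities at most $e^{-c_0n}$, $e^{-cn/\tau^2}$ and $Ce^{-c\tau^2}$, by Condition 2, Bernstein's inequality and (S.4). So irregularity is rare.

Set $\Delta_{jm}=0$ for irregular $j$. This changes each $U_m$ by at most the number of irregular indices divided by $p_0t_0$. It therefore changes the expectation of $\Psi$, or of $f(\beta_0\,\cdot)$, by at most $Ct_0n^{-5}$. Regularity does not involve the response in row $i$.

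*The remainder.* For regular $j$, put $\zeta_1=a|v_i|$, $\zeta_2=a(B_{ii}+z_m/\nu)$ and $Y=|y_j|+|u_i|+|v_i|\le2\tau$. By (S.3),
$$|\Delta_\iota|\le2\zeta_1Y+\zeta_2Y^2\le4(\tau\zeta_1+\tau^2\zeta_2).$$
Because $\beta^2\kappa\to0$, (S.4) gives $\mathbb E\exp\{48\beta^2(\tau\zeta_1+\tau^2\zeta_2)\}\le Ce^{x_\iota^+}$. Integrate $y_j$ first, using $\mathbb E|y_j|^3\le C(1+\tau^{1-\delta})$ and $\mathbb Ey_j^6\le C\tau^{4-\delta}$. Then apply the Cauchy–Schwarz inequality in $\mathbf Z_i$. Since $(1+x)^{3/2}e^{-x/2}$ is bounded for $x\ge0$,
$$\mathbb E\,|\Delta_\iota|^3e^{6\beta^2|\Delta_\iota|-x_\iota^+}\le C\{(L/n)^{3/2}+w\kappa^3/n\}.$$

*The linear and quadratic terms.* By (S.7), only indices with $x_\iota<0$ occur. By (S.3), $\Delta_\iota=g_0+g_1y_j+g_2y_j^2$, with coefficients independent of the response in row $i$. By (S.4), their conditional $L^2$-norms are at most $C\kappa$, $C\sqrt{L/n}$ and $Cs/n$. In particular, $g_l$ has norm at most $C\kappa\tau^{-l}$. By (S.9), exchanging the law of the row changes $\mathbb E\Delta_\iota$ by at most $Cw\kappa/n$. It changes $\mathbb E\Delta_\iota\Delta_{\iota'}$ by at most $C(w\kappa^2+s\sqrt{L/n})/n$.

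Lemma 2 now shows that one exchange alters the conditional expectation by at most $(C\mathcal R/n)\sum_\iota\pi_\iota(\mathbf x)$. Summing over rows proves (i).

For (ii), take $\varsigma=0$, so that the weight is $f(\beta_0x)$. Markov's inequality gives $\mathbb P(|\Delta|\le1+x^+)\ge1/2$, so $f(\beta_0x)\le2e^{\beta_0}\mathbb Ef\{\beta_0(x+\Delta)\}$. Each exchange thus costs a factor $1+C\mathcal R/n$ and an additive term $Ct_0n^{-5}$. After all exchanges, (S.5), (S.6) and $f\{\beta_0(T^\circ+\Upsilon)\}\le f(\beta_0T^\circ)e^{\beta_0|\Upsilon|}$ give the bound $CG(z)$. ∎

### S3. The effect of clipping

**Lemma 4.** *Fix $\eta\in(0,1/3)$. For null $j$, $z\in\mathcal Z$ and $T=T(\boldsymbol\xi_j,z)$, let*
$$\mathcal E=\{V_j\ge z,\ T<-\eta\}\cup\{V_j<z,\ T\ge\eta\}.$$
*Then $\mathbb P(\mathcal E)\le Ce^{-\beta\eta}G(z)+Ce^{-5L'}$.*

*Proof.* **Step 1: a good event.** Let $O=\{i:|\epsilon_{ij}|>b\}$, $k=|O|$ and $I=O^c$. The variable $k$ is binomial with mean at most $Cw$, so $\mathbb E(2e)^k\le e^{Cw}$. The set $O$ is independent of the design. Outside a rare event, the following hold:

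1. $k\le k_0$, $\|\boldsymbol\xi_j\|^2\le3n$, $\|\mathbf Z\|^2\le Cn$, and $\mathbf M_{I\setminus\{i\}}\succeq c_0n\mathbf I$ for all $i$.
2. $|\mathbf Z_i^{\mathrm T}\boldsymbol\theta_{I\setminus\{i\}}|\le b$ for all $i\le n$, and $|v_l|\le\tau$ for $l\in O$.
3. $|\mathbf Z_i^{\mathrm T}\mathbf M_I^{-1}\mathbf Z_l|\le C\sqrt{L'/n}$ for $i\in I$ and $l\in O$.
4. $\|\mathbf B\|\le C(q+k_0)/n$.

Items 1 and 2 follow from the preceding tail bounds and union bounds. For item 3, condition on the rows in $I$ and use $\|\mathbf M_I^{-1}\mathbf Z_i\|^2\le\|\mathbf M_I^{-1}\|$, which holds because leverages are at most one. For item 4, apply the singular value bound to the $k\times q$ restriction of $\mathbf Z_O$ to the range of $\boldsymbol\Gamma$. We work on this good event, which does not involve $\tau_j$.

**Step 2: the Huber fit.** Minimize the objective with quadratic loss on $I$ and Huber loss on $O$. Its minimizer is $\check{\boldsymbol\theta}=\boldsymbol\theta_I+\mathbf M_I^{-1}\mathbf Z_O^{\mathrm T}\boldsymbol\psi$, where $\boldsymbol\psi$ contains the Huber scores on $O$.

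A least squares residual is no larger in absolute value than its leave-one-out version. For $i\in I$, items 2 and 3 and (S.1) thus give
$$|\epsilon_{ij}-\mathbf Z_i^{\mathrm T}\check{\boldsymbol\theta}|\le2b+Ck_0\tau\sqrt{L'/n}<\tau_j.$$
So this strictly convex objective agrees with the Huber objective near $\check{\boldsymbol\theta}$. By convexity, $\widehat{\boldsymbol\theta}_j=\check{\boldsymbol\theta}$.

Define $\mathbf y^*$ to equal $\boldsymbol\xi_j$ on $I$ and $\mathbf u+\mathbf A\boldsymbol\psi$ on $O$. Its least squares fit is $\widehat{\boldsymbol\theta}_j$, and $S(\mathbf y^*)=\sum_i\ell'_{\tau_j}(e_{ij})^2$. For both $\mathbf y=\mathbf y^*$ and $\mathbf y=\boldsymbol\xi_j$ we have $\|\mathbf e\|+\|\mathbf v\|\le C\tau\sqrt k$. With $H=\tau\sqrt k\|\mathbf v\|+\tau^2k\|\mathbf B\|$, (S.3) gives
$$|Q(\mathbf y)-Q_I|\le CH,\qquad|S(\mathbf y)-S_I|\le C\tau^2k.$$
Let $\mathbf r=\mathbf A_0^{-1}(\mathbf e+\mathbf v)-\mathbf A^{-1}\mathbf e$, computed for $\mathbf y^*$. Its norm is at most $\|\mathbf v\|+\|\mathbf B\|\|\mathbf e\|$, and also at most $C\tau\sqrt k$. Hence $\|\mathbf r\|^2\le CH$.

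**Step 3: the sandwich.** For this step only, change coordinates so that $\mathbf Z^{\mathrm T}\mathbf Z=\mathbf I$ and $\mathbf C\mathbf C^{\mathrm T}=\mathbf I$. With $\mathbf h=\mathbf C\widehat{\boldsymbol\theta}_j$, we have $Q(\mathbf y^*)=\|\mathbf h\|^2$ and $\mathbf r=\mathbf Z_O\mathbf C^{\mathrm T}\mathbf h$.

By Step 2 and item 1, $n\mathbf W_j=\mathbf I-\mathbf E$ with $0\preceq\mathbf E\preceq\mathbf Z_O^{\mathrm T}\mathbf Z_O\preceq(1-c)\mathbf I$. Thus $\mathbf I\preceq(\mathbf I-\mathbf E)^{-2}\preceq\mathbf I+C\mathbf Z_O^{\mathrm T}\mathbf Z_O$. The matrix $\mathbf F=\{\mathbf C(\mathbf I-\mathbf E)^{-2}\mathbf C^{\mathrm T}\}^{-1}$ therefore satisfies
$$\mathbf F\succeq c\mathbf I,\qquad0\preceq\mathbf I-\mathbf F\preceq C\,\mathbf C\mathbf Z_O^{\mathrm T}\mathbf Z_O\mathbf C^{\mathrm T}.\tag{S.10}$$
Put $\widehat\sigma^2=S(\mathbf y^*)/(\nu K_j)$. Then $V_j\ge z$ if and only if $T^\dagger:=a(\mathbf h^{\mathrm T}\mathbf F\mathbf h-z\widehat\sigma^2)\ge0$.

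Now $|\mathbf h^{\mathrm T}\mathbf F\mathbf h-Q(\mathbf y^*)|\le C\|\mathbf r\|^2$ and $0\le K_j-1\le Ck/n$. Together with Step 2, item 4 and (S.1), this yields
$$\Omega:=\max(|T^\dagger-T_I|,|T-T_I|)\le C(k\kappa+a\tau\sqrt k\|\mathbf v\|).$$

**Step 4: a relative probability bound.** Condition on $O$ and on rows in $I$ that satisfy the premises of (S.4). We may write $a\tau v_l=C\kappa(1+T_I^+)^{1/2}\zeta_l$ for $l\in O$, where the $\zeta_l$ are independent and $\mathbb Ee^{\zeta_l^2}\le2$. With $J=k+\sum_l\zeta_l^2$,
$$\Omega\le C\kappa J(1+T_I^+)^{1/2},$$
and the conditional mean of $e^J$ is at most $(2e)^k$.

On $\mathcal E$, zero lies between $T$ and $T^\dagger$, so $|T_I|\le\Omega$ and $\Omega\ge\eta/2$. The last display then forces $J\ge c\eta/\kappa$ and $T_I\ge-C\kappa J$. In particular, $f(\beta_0T_I)\ge e^{-J/2}$. On the good event we conclude that
$$\mathbb I(\mathcal E)\le e^{-c\eta/\kappa}f(\beta_0T_I)e^J.$$
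Given $O$, the errors in $I$ are i.i.d. and admissible, so Lemma 3(ii) applies when $k\le k_0$. The probability of $\mathcal E$ on the good event is therefore at most $CG(z)e^{Cw-c\eta/\kappa}$. Since $\beta^2w\kappa\to0$, the lemma follows. ∎

### S4. Proof of Theorem 1

A Lipschitz function is a difference of nondecreasing Lipschitz functions, which can be uniformly approximated by smoothing. We may thus take $\phi$ nondecreasing with three bounded derivatives.

Fix $\eta\in(0,1/3)$. Let the values $G(z_m)$ run through those of $t_1,t_1e^{-\eta},t_1e^{-2\eta},\dots$ that exceed $t_0$, followed by $t_0$. Then $N\le Ce^\gamma/\eta$, so $(\log N)/\beta\to0$. By monotonicity, the extrema of $\varrho$ over the grid and over $\mathcal Z$ differ by a factor of at most $e^\eta$.

Fix $j$ and $z=z_m$. Write $T=T(\boldsymbol\xi_j,z)$ and $T'=T(\boldsymbol\xi_j^\circ,z)$. Write $X\lessapprox X'$ if $\mathbb E(X-X')^+\le Ce^{-\beta\eta}G(z)+Ce^{-5L'}$. We claim that
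$$f\{\beta(T-2\eta)\}\lessapprox\mathbb I(V_j\ge z)\lessapprox f\{\beta(T+\eta)\},\tag{S.11}$$
$$\mathbb I(T^\circ\ge3\eta)\lessapprox f\{\beta(T'-2\eta)\},\qquad f\{\beta(T'+\eta)\}\lessapprox\mathbb I(T^\circ\ge-3\eta).\tag{S.12}$$
Claim (S.11) follows from Lemmas 4 and 3(ii), because
$$f\{\beta(T-2\eta)\}\mathbb I(T<\eta)\le Ce^{-\beta\eta}f(\beta_0T).$$
For (S.12), use (S.5). The first excess is at most $\mathbb I(T^\circ\ge0,|\Upsilon|>\eta)$. The second is at most $Ce^{-\beta\eta}e^{\beta|\Upsilon|}f(\beta_0T^\circ)$ once $\beta\ge3\beta_0$. Independence and (S.6) bound both means.

Divide these excesses by $p_0G(z_m)$ and sum over $j$ and $m$. The total has mean at most $CN(e^{-\beta\eta}+n^{-5})\to0$. Let $\operatorname{ext}$ denote either the maximum or the minimum over the grid, and put
$$\mathcal M(g)=\mathbb E\phi\big(\log\{1+\operatorname{ext}g\}\big),\qquad \varrho_\pm(z)=\frac{V^\circ(z\mp3\eta/a)}{p_0G(z)}.$$
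Combining (S.11), Lemma 3(i) with $\varsigma\in\{\eta,-2\eta\}$, and (S.12) gives
$$\mathcal M(\varrho_-)-o(1)\le\mathcal M(\varrho)\le\mathcal M(\varrho_+)+o(1).$$

By Lemma 1, $\operatorname{ext}\varrho_\pm$ is within a factor $e^{C\sqrt\eta}$ of the extremum of $\varrho^\circ$ over the translate $\mathcal Z\mp3\eta/a$. That extremum differs from the one over $\mathcal Z$ by at most the oscillations of $\varrho^\circ$ on the two intervals of radius $3\eta/a$ around the endpoints of $\mathcal Z$. On such an interval $[x,x']$, the oscillation is at most
$$\frac{V^\circ(x)}{p_0G(x')}-\frac{V^\circ(x')}{p_0G(x)},$$
whose mean is at most $C\sqrt\eta$ by Lemma 1. The difference in Theorem 1 is therefore at most $C\sqrt\eta+o(1)$ in absolute value. Let $\eta\downarrow0$. ∎

### S5. Proofs of Theorems 2 and 3 and Corollary 1

*Proof of Theorem 2.* By Theorem 1, it suffices to study $\varrho^\circ$. Condition on $\mathbf Z$ and put $t=G(z)$, so that $\varrho^\circ(z)$ has mean one.

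Let $H_l$ be the Hermite components of $H(\mathbf x)=\mathbb I(\|\mathbf x\|^2\ge z)$ on $\mathbb R^q$. The odd components vanish. The components of $\mathbb I(\|\mathbf P_j\mathbf x\|^2\ge z)$ have the same norms. Hence
$$\big|\operatorname{cov}\{\mathbb I(V_j^\circ\ge z),\mathbb I(V_k^\circ\ge z)\}\big|\le\Xi(|r_{jk}|),\qquad \Xi(r)=\sum_{l\ge1}r^{2l}\|H_{2l}\|_2^2.$$
The covariance equals $\Xi(|r_{jk}|)$ when $\mathbf P_j=\mathbf P_k$.

Gaussian hypercontractivity (Nelson, 1973) states that $\sum_lr^l\|H_l\|_2^2\le\|H\|_{1+r}^2$ for $0\le r\le1$. With $y=\log(1/t)+1/2$, it gives $\Xi(r)\le t^2e^{2yr/(1+r)}$. For $r\le r_0=1/(2y)$, we also have $\Xi(r)\le(r/r_0)^2\Xi(r_0)\le4e\,t^2y^2r^2$. For all $r\in[0,1]$, therefore,
$$\Xi(r)/t^2\le C\{e^{yr/(1+r)}-1\}^2\le2C\int_y^{y+1/2}\{e^{ur/(1+r)}-1\}^2du.$$
On the grid of Section S4, these intervals lie in $[\log(1/t_1),L]$ and overlap at most $C/\eta$ times. Thus $\sum_m\operatorname{var}\varrho^\circ(z_m)\le C\mathcal D/\eta$. Chebyshev's inequality and monotonicity, followed by $\eta\downarrow0$, give uniform ratio consistency. Part (i) follows because $|\mathrm{FDP}-\mathrm{AFDP}|\le|1-1/\varrho|$.

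In (ii), sufficiency follows from (i). Conversely, $\varrho^\circ(z)$ is bounded, so its convergence to one forces its variance to zero. That variance is at least $\|H_2\|_2^2\,p_0^{-2}\sum r_{jk}^2$, and
$$\|H_2\|_2^2\ge\operatorname{cov}\{\mathbb I(\chi_q^2\ge z),\chi_q^2\}^2/(2q).$$
The right side is positive for each $q$, and it has a positive limit as $q\to\infty$ by the central limit theorem. ∎

*Proof of Theorem 3.* When $\widehat R\ge1$, the BH procedure rejects exactly the $V_j\ge\widehat z$, where $G(\widehat z)=\alpha\widehat R/p$. Then $\mathrm{FDP}_{\rm BH}=\varrho(\widehat z)\alpha p_0/p$, and Theorem 2 gives the first claim.

Let $G(z_*)=t_0$. We show that $\mathbb P(V_j\ge z_*)\to1$ uniformly over $\mathcal S$. Apply Steps 1–3 of Lemma 4 to the errors of response $j$. By equivariance, the signal leaves $\mathbf F$ and $\widehat\sigma^2\le C$ unchanged. It replaces $\mathbf h$ by $\mathbf h+\mathbf h_1$, where $\|\mathbf h_1\|^2\ge c_0\Lambda_j$.

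The vector $\boldsymbol\mu=\mathbf Z\mathbf C^{\mathrm T}\mathbf h_1$ depends only on the design and has norm $\|\mathbf h_1\|$. Since $\mathbf h_1^{\mathrm T}\mathbf h=\boldsymbol\mu^{\mathrm T}\mathbf y^*$, (S.10) gives
$$|\mathbf h_1^{\mathrm T}\mathbf F\mathbf h|\le|\boldsymbol\mu^{\mathrm T}\boldsymbol\xi_j|+C\tau\sqrt k\|\boldsymbol\mu_O\|.$$
Given $\mathbf Z$, the right side has mean at most $C(1+w\tau/\sqrt n)\|\mathbf h_1\|$.

Next apply Theorem 1 to the errors of response $j$ alone, at fixed cutoffs close to one. It shows that the statistic without signal is at least $q-O_{\mathbb P}(\sqrt q)$. As $z_*\le q+4s$,
$$(\mathbf h+\mathbf h_1)^{\mathrm T}\mathbf F(\mathbf h+\mathbf h_1)-z_*\widehat\sigma^2\ge c\|\mathbf h_1\|^2-O_{\mathbb P}(\|\mathbf h_1\|+s).$$
This is positive with probability tending to one.

By Markov's inequality, a fraction $1-o_{\mathbb P}(1)$ of $\mathcal S$ has $p$-values at most $t_0$. With probability tending to one there are at least $pt_0/\alpha$ such $p$-values, and the BH procedure then rejects them all. The remaining claims follow from the first claim and bounded convergence. ∎

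*Proof of Corollary 1.* Theorems 1 and 2 hold for arbitrary sequences of contrasts, and hence uniformly in the contrasts. Condition on the first half and apply them to the responses in $\mathcal H_0$, whose derived hypotheses are true.

It remains to check power. Let $\Lambda_j'$ be the noncentrality of the derived hypothesis, and put $x=\mathbf b_j^{\mathrm T}\boldsymbol\Omega_j\mathbf b_j$. With probability tending to one, $cn\mathbf I\preceq\mathbf Z_{(1)}^{\mathrm T}\mathbf Z_{(1)}\preceq Cn\mathbf I$, and then
$$x\ge c\Lambda_j,\qquad\Lambda_j'\ge c(\mathbf a_j^{\mathrm T}\mathbf b_j)^2/(\widehat{\mathbf b}_j^{\mathrm T}\boldsymbol\Omega_j\widehat{\mathbf b}_j).$$
Given the design, $\boldsymbol\Omega_j^{1/2}(\widehat{\mathbf b}_j-\mathbf b_j)$ is centered with identity covariance. So $\mathbf a_j^{\mathrm T}\mathbf b_j=x+O_{\mathbb P}(\sqrt x)$, and the denominator is $O_{\mathbb P}(x+q)$. Since $x/s\to\infty$ implies $x^2/\{(x+q)L\}\to\infty$, we get $\Lambda'_j/L\to\infty$ in probability, uniformly over $\mathcal S$. The power argument above now applies with rank one. ∎

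### S6. Proof of Proposition 1

(i) We use a rare-atom construction of the kind in Devroye et al. (2016). Put $x_n=n^{1/(2+\delta)}$ and $\mu=x_n/(n-1)$. Let $P_\pm$ draw from $N(\pm\mu,1)$ with probability $1-1/n$, and equal $\mp x_n$ otherwise. Both laws are centered, have variance tending to one, and have bounded $(2+\delta)$th moment.

Keeping only samples without the atom, and writing $\mathbb E_0$ for standard normal sampling, we get
$$P_+^n(\mathcal A_n)+P_-^n(\mathcal A_n)\ge2(1-1/n)^ne^{-n\mu^2/2}\,\mathbb E_0\{\cosh(n\mu\bar Y)\mathbb I(\mathcal A_n)\}\ge c't_0\cosh(\mu\sqrt{cnL}).$$
Because $n\mu^2\asymp n^{-\delta/(2+\delta)}$, the hyperbolic cosine diverges. Give all responses, independently, the law with the larger rejection probability. The number of rejections is binomial with a diverging mean of larger order than $pt_0$, which proves (i).

(ii) Let $X_i$ be $N(0,12)$ with probability $1/12$ and zero otherwise. Let the errors be independent $t_5$ variables, and test the slope. For large $n$, $n^{-7}\le G(z)\le n^{-6}$. Thus Theorem 2(i) applies with $\delta=2$, $w=1$ and $t_0=t_1=G(z)$.

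Let $i_*$ maximize $|X_i|$. In probability, $X_{i_*}^2/\log n\to24$, $\bar X\to0$ and $n^{-1}\sum_i(X_i-\bar X)^2\to1$. Given the design, the event
$$\epsilon_{i_*j}>n,\qquad\sum_{i\ne i_*}\epsilon_{ij}^2\le4n$$
has probability at least $cn^{-5}$. On this event,
$$\frac{\sqrt Q}{\epsilon_{i_*j}}\ge\frac{|X_{i_*}-\bar X|}{\{\sum_i(X_i-\bar X)^2\}^{1/2}}-\frac2{\sqrt n},\qquad\frac S{\epsilon_{i_*j}^2}\le1+\frac4n.$$
The least squares statistic $\nu Q/S$ is then at least $\{24-o_{\mathbb P}(1)\}\log n$, where the error term depends only on the design. By conditional independence, there are at least $cn^3$ false discoveries with probability tending to one, whereas $pG(z)\le n^2$. ∎
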